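# Lower bounds for partial path relaxations with a tractable pricing problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The partial path relaxation of Dollevoet, Pecin and Spliet leaves two choices to the modeler: the partial paths, and the resources that link them. We prove lower bounds that cover all choices made independently of the costs. We consider vehicle routing with $n$ unit-demand customers, capacity $n$ and metric costs, without additional cutting planes. Suppose that $r$ resources with arbitrary extension functions are used. Let $\kappa$ be the size of a largest customer set all of whose orderings occur within partial paths. Then on some instance the set partitioning bound exceeds the partial path bound by a factor $\Omega\big(n/(\kappa^4(r+1)^3\log^3 n)\big)$. Unless P = NP, no such relaxation with polynomial-time pricing and $n^{o(1)}$ resources guarantees a factor $O(n^{1-\varepsilon})$ for any $\varepsilon>0$. If load is the only resource, the lower bound improves to $\Omega(n/\kappa)$. Under the non-uniform exponential time hypothesis, polynomial-time pricing then rules out a factor $o(n/\log n)$, whereas generic partial paths of logarithmic length achieve $O(n/\log n)$.

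**Keywords:** Partial path relaxation, Column generation, Vehicle routing, Worst-case analysis, Exponential time hypothesis

## 1 Introduction

The set partitioning formulation of a vehicle routing problem gives strong linear programming (LP) bounds, but its pricing problem is strongly NP-hard [11]. The usual remedy is a path relaxation, such as the $ng$-route relaxation [2], which admits some routes with cycles. Dollevoet, Pecin and Spliet [4] propose a different remedy. They cut routes into partial paths, and let the master problem match the flow and the resources wherever two partial paths meet.

Their framework accepts any set of partial paths from which all routes can be assembled. It also accepts arbitrary resource extension functions and artificial resources. For a fixed number of classical resources, they show that partial paths of constant length make pricing polynomial [4, Proposition 7]. They also give a crew scheduling example in which exponentially many tailored partial paths are priced in polynomial time, and they suggest that application-specific choices may bring further gains. This raises the question of how strong the LP bound can be made while pricing stays polynomial.

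We study this question for metric vehicle routing with $n$ unit-demand customers and capacity $n$. We call a choice of partial paths and resources a *design*. A design may depend on $n$ but not on the costs. Its *ratio* is the worst-case factor between the set partitioning bound and the partial path bound, without additional cutting planes. We say that a design *shatters* a set of customers if every ordering of that set occurs within one of its partial paths, and we let $\kappa$ be the largest size of a shattered set. We obtain the following results.

1. If load is the only resource, every design has ratio $\Omega(n/\kappa)$.
2. With $r$ arbitrary resources, every design has ratio $\Omega\big(n/(\kappa^4(r+1)^3\log^3 n)\big)$. This is our main result. It holds even if the resource values depend on the entire route.
3. The pricing problem of any design can decide the Hamiltonian path problem on a shattered set. Unless P = NP, polynomial-time pricing with $n^{o(1)}$ resources therefore excludes a ratio $O(n^{1-\varepsilon})$. With load only, it excludes a ratio $o(n/\log n)$ under the non-uniform exponential time hypothesis. Generic partial paths of logarithmic length attain $O(n/\log n)$, so in this case no tailored choice improves the order of the ratio.

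The closest earlier work is by Dollevoet, Munari and Spliet [3]. They compare the bounds obtained from partial paths of fixed length $p$, and prove that computing the set partitioning bound is NP-hard. Thus a tractable relaxation cannot always reach that bound unless P = NP, but this does not say how far below it must stay. Hardness of approximation cannot yield more than a constant here, since the multi-commodity flow formulation [12] has polynomial size and is within a constant factor on our instances. The same holds for lower bounds on general extended formulations. For path relaxations, You [13] shows that $ng$-sets can need exponentially many states to come close to the set partitioning bound, while small cost-dependent $ng$-sets give a factor three. We know of no earlier lower bound that covers all sets of partial paths or all resources.

Our main proof adapts two known ideas. One is the container method, which goes back to Kleitman and Winston [9]. The other is that a nearly triangular matrix with bounded entries has large rank, as in the bound on the eluder dimension of linear functions by Russo and Van Roy [10]. We prove the versions that we need.

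Section 2 defines designs and the instances that we use. Section 3 treats load as the only resource, and Section 4 treats arbitrary resources. In Section 5, we relate shattering to pricing. Section 6 contains the upper bounds and a comparison with path relaxations, and Section 7 concludes.

## 2 Partial path relaxations of a vehicle routing problem

We describe the problem in Section 2.1 and its partial path relaxations in Section 2.2. In Section 2.3, we introduce the instances behind all our LP lower bounds. Logarithms have base 2, and we write $\lambda(X)=\sum_{v\in X}\lambda_v$.

### 2.1 Problem description

Let $V'=\{1,\dots,n\}$, with $n\ge2$, be the set of customers, and let the source $s$ and sink $t$ represent the depot. The arcs are $(s,v)$, $(u,v)$ and $(v,t)$ for distinct $u,v\in V'$. All demands are 1 and the capacity is $n$, so every elementary $s,t$-path is a route. The costs $c$ are *metric*: they are non-negative, symmetric and satisfy the triangle inequality.

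The set partitioning bound $z_{SP}(c)$ is the least cost of a non-negative combination of routes that covers every customer exactly once.

### 2.2 Designs

A *partial resource path* $P$ is an elementary path with at least one arc, together with a vector $y^v_P\in\mathbb R^r$ for every customer $v$ on it. A *design* with $r$ resources is a set $\overline{\mathbb P}$ of partial resource paths such that every route is a concatenation of members of $\overline{\mathbb P}$. Consecutive members must have the same vector at their common customer.

We do not restrict how the vectors arise. Every representative set in the sense of [4] is therefore a design, whatever the resource extension functions are. We speak of a *load design* if $r=1$ and every route has a decomposition in which its $i$-th customer carries the value $i$.

Let $\overline{\mathbb P}^{+}(v)$ and $\overline{\mathbb P}^{-}(v)$ be the members that start and end at $v$, respectively. Let $a_{vP}$ indicate that $v$ is on $P$ and is not its first vertex. The partial path relaxation is

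$$z(c)=\inf\ \sum_{P\in\overline{\mathbb P}}c(P)\,x_P \tag{1}$$

$$\sum_{P\in\overline{\mathbb P}}a_{vP}x_P=1\qquad\forall v\in V' \tag{2}$$

$$\sum_{P\in\overline{\mathbb P}^{+}(v)}x_P=\sum_{P\in\overline{\mathbb P}^{-}(v)}x_P\qquad\forall v\in V' \tag{3}$$

$$\sum_{P\in\overline{\mathbb P}^{+}(v)}y^v_Px_P=\sum_{P\in\overline{\mathbb P}^{-}(v)}y^v_Px_P\qquad\forall v\in V', \tag{4}$$

where $x\ge0$ has finite support. In [4], constraints (4) appear both as equations and as inequalities. We use the stronger version, so our lower bounds apply to both. The ordering constraints that [4] includes in the absence of a monotonic resource are treated in Section 4.4.

The *ratio* $\rho$ of the design is the supremum of $z_{SP}(c)/z(c)$ over all metric $c$ with $z_{SP}(c)>0$, where division by zero gives $\infty$. Decomposing routes shows that $z(c)\le z_{SP}(c)$, so $\rho\ge1$.

Let $\lambda_v\in\mathbb R$, $\mu_v\in\mathbb R$ and $\pi_v\in\mathbb R^r$ be multipliers of (2)–(4). Put $\phi_v(P)=\mu_v+\pi_v^Ty^v_P$ for a customer $v$, and $\phi_s=\phi_t=0$. With suitable signs, the reduced cost of a member $P$ from $u$ to $v$ is

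$$c(P)-\sum_{w\in V'}a_{wP}\lambda_w+\phi_v(P)-\phi_u(P). \tag{5}$$

A set $T\subseteq V'$ is *shattered* if every ordering of $T$ is a subpath of some member of $\overline{\mathbb P}$. Subsets of shattered sets are shattered. We denote the largest size of a shattered set by $\kappa$. Since every arc lies on a member, $\kappa\ge2$.

If all members have at most $p$ arcs, then $\kappa\le p+1$. However, $\kappa$ can be small even if there are exponentially many long members. For example, cutting every route at the local extrema of the customer numbers gives $\kappa=2$.

### 2.3 Instances with two locations

For a nonempty set $S\subseteq V'$, place the customers of $S$ at distance 1 from the depot, all at the same point. Place the other customers at the depot. In the resulting metric $c^S$, an arc costs 1 if exactly one of its ends is in $S$, and 0 otherwise.

For every route $R$ we fix one decomposition into members of $\overline{\mathbb P}$, independently of $S$. For a load design, we take one in which values equal positions. The customers at which consecutive members meet are the *junctions* of $R$. At a junction $v$ both members have the same vector, which we denote by $y^v_R$, so $\phi_v(R)$ is well defined.

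We will repeatedly use the following observation. If $T$ is not shattered, it has an ordering that lies within no member. We call such an ordering *forcing*, because every route that contains it has a junction in $T$.

For $u$ before $v$ on $R$, let $R[u,v]$ be the subpath from $u$ to $v$, and let $R(u,v]$ be its set of customers other than $u$.

**Proposition 1.** *For every nonempty $S\subseteq V'$ we have $z_{SP}(c^S)=2$, and there are multipliers with the following properties.*

*(a) $z(c^S)\le\lambda(S)$.*

*(b) $|\lambda(X)|\le2$ for all $X\subseteq V'$.*

*(c) If $u$ precedes $v$ on a route $R$, and each of them is a junction, $s$ or $t$, then*

$$\lambda(R(u,v])\le c^S(R[u,v])+\phi_v(R)-\phi_u(R).$$

*Proof.* Every route through a customer of $S$ costs at least 2. One route of cost 2 serves all customers. Hence $z_{SP}(c^S)=2$.

Restrict (1)–(4) to the finitely many members used in the fixed decompositions. This LP is feasible and its value is at least $z(c^S)\ge0$. Take an optimal dual solution. Then $\lambda(V')\ge z(c^S)$, and (5) is non-negative for the members that were kept. Summing (5) along $R[u,v]$ gives (c).

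Applying (c) to the route $(s,w,t)$ shows that $\lambda_w\le0$ for $w\notin S$, which gives (a). The customers with $\lambda_w>0$ thus lie in $S$, and they can be visited by a route of cost 2. By (c), their multipliers sum to at most 2. Since $\lambda(V')\ge0$, the negative multipliers sum to at least $-2$. This proves (b). □

## 3 Load as the only resource

We start with load designs, which include the $p$-step and $q$-step formulations of [3, 4]. The idea is to enclose any group of customers between two forcing orderings. These are chosen so that $\phi$ hardly increases from the first junction to the second.

**Proposition 2.** *Consider a load design and let $k=\kappa+1$. Every set $S$ of $12k$ customers satisfies $z(c^S)\le1152\,k/n$. Consequently, $\rho\ge n/(576(\kappa+1))$.*

*Proof.* If $n<12k$, there is nothing to prove, since $\rho\ge1$. Otherwise, let $m=12k$, $M=\lfloor n/m\rfloor$ and $\varepsilon=12/M$, and take the multipliers of Proposition 1.

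For $v\in S$, define
$$\hat\phi_v(i)=\max\{-3,\min\{3,\mu_v+\pi_vi\}\}.$$
This function is monotone in $i$. Divide the positions $1,\dots,Mm$ into $M$ intervals of length $m$. The oscillations (maximum minus minimum) of $\hat\phi_v$ on these intervals sum to at most 6. Hence there is an interval $I$ on which the oscillations of all $v\in S$ sum to at most $6m/M$. At least $6k$ customers of $S$ have oscillation at most $\varepsilon$ on $I$. We call them *calm*. Let $i_0=\min I$.

We claim that for every set $D$ of $2k$ calm customers and every $B\subseteq S\setminus D$, there is a set $D'\subseteq D$ with

$$\lambda(B)+\lambda(D')\le2\varepsilon. \tag{6}$$

Let $A$ consist of $k$ customers of $D$ with the largest values $\hat\phi_v(i_0)$, and let $A'=D\setminus A$. Neither set is shattered. Let $R$ be a route that first visits $i_0-1\le n-m$ customers outside $S$, then $A$ in a forcing order, then $B$, and finally $A'$ in a forcing order.

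The route has junctions $u\in A$ and $v\in A'$, at positions $i_u,i_v\in I$. For both junctions, the parts of $R$ before and after it each cost 1. Proposition 1(b) and (c) therefore give $|\phi_u(R)|\le3$ and $|\phi_v(R)|\le3$, so the truncation has no effect there. Since $R[u,v]$ has cost 0,

$$\lambda(R(u,v])\le\hat\phi_v(i_v)-\hat\phi_u(i_u)\le\hat\phi_v(i_0)-\hat\phi_u(i_0)+2\varepsilon\le2\varepsilon .$$

This is (6) with $D'=D\cap R(u,v]$.

Suppose that $2k$ calm customers have a non-positive multiplier. Take these as $D$ and let $B=S\setminus D$. Then $\lambda(S)\le\lambda(B)+\lambda(D')\le2\varepsilon$.

Otherwise, at least $4k$ calm customers have a positive multiplier. Let $D$ consist of the $2k$ among them with the smallest multipliers. Let $B$ consist of all other customers of $S$ with a positive multiplier. Then $\lambda(D)\le\lambda(B)\le2\varepsilon$, so $\lambda(S)\le4\varepsilon$.

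In both cases $z(c^S)\le48/M\le1152\,k/n$. □

## 4 Arbitrary resources

With arbitrary resources, the set $S$ has to depend on the design, since a resource could count the visits to any given set. Moreover, a single real resource can encode an entire route. The only limitation that we can use is that the functions $R\mapsto\phi_v(R)$ lie in a space of small dimension.

In Section 4.1, we state this limitation abstractly. In Section 4.2, we find a small set on which such functions can rarely increase. In Section 4.3, we show that one of its subsets admits no good dual solution. Section 4.4 translates this back to designs.

### 4.1 Potentials and certificates

Fix an alphabet of $N\ge2$ letters. A *word* is a nonempty sequence of distinct letters. A word $\sigma$ *contains* a word $\omega$ if $\omega$ occurs consecutively in $\sigma$. For every letter $v$, let $\Phi_v$ be a linear space of real functions on the words that contain $v$. These spaces have dimension at most $d$, where $d\ge1$.

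A function $f\in\Phi_v$ has *height at most $h$* if
$$-hi\le f(\sigma)\le h(\ell+1-i)$$
whenever $v$ is the $i$-th letter of a word $\sigma$ of length $\ell$. In that case $\|f\|_\infty\le hN$. Moreover, $f(\sigma)\ge-h$ if $v$ is first, and $f(\sigma)\le h$ if $v$ is last. Bounds on the height add under sums and scale under positive multiples.

A *potential* on a set $T$ of letters is a tuple $\psi=(\psi_v)_{v\in T}$ with $\psi_v\in\Phi_v$. It has height at most $h$ if all its components do. The *gain* of a word $\omega=(v_0,\dots,v_j)$ with letters in $T$ is

$$G_\psi(\omega)=\min\{\psi_{v_j}(\sigma)-\psi_{v_0}(\sigma):\sigma\text{ contains }\omega\}.$$

Here $\sigma$ may also use letters outside $T$. If a word is split at a letter, its gain is at least the sum of the gains of the two parts.

A *certificate* on $T$ consists of $\lambda\in\mathbb R^T$ and a potential $\psi$ on $T$ of height at most 3, such that

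$$G_\psi(u,v)\ge\lambda_v\qquad\text{for all distinct }u,v\in T. \tag{7}$$

Its *value* is $\lambda(T)$.

Until the end of Section 4.3, we set

$$g=\lceil5d\log N\rceil,\qquad h=\frac{N}{1000g},$$

and we assume that $N\ge1000g^2$. Then $h\ge1$, $22g^2\le N$ and $4hN+1\le N^2$.

We use the standard *packing bound*. In a normed space of dimension at most $D$, a set of vectors of norm at most $B$ with pairwise distances at least 1 has at most $(2B+1)^D$ elements. Indeed, the open balls of radius $1/2$ around these vectors are disjoint and lie in a ball of radius $B+1/2$.

### 4.2 A set on which gains are rare

A potential of small height cannot keep increasing along a long word. The next proposition turns this into a short list of small sets, one of which is responsible for the large gains of any given potential.

**Proposition 3.** *There is a family $\mathcal U$ of at most $2^g$ sets, each of at most $7h$ letters, with the following property. For every potential $\psi$ of height at most $h$ on a nonempty set $T$, there are $U\in\mathcal U$ and $o\in T\cap U$ such that*

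$$G_\psi(o,v_1,\dots,v_j)<3$$

*for all $j\in\{1,2,3\}$ and all distinct $v_1,\dots,v_j\in T\setminus U$.*

*Proof.* For every letter $v$, choose a maximal set $F_v\subseteq\Phi_v$ of functions of height at most $h$ with pairwise distances at least 1 in the supremum norm. A *node* is a pair $(v,f)$ with $f\in F_v$. By the packing bound, the number of nodes is at most
$$N(2hN+1)^d\le N^{2d+1}\le2^g.$$

A *move* from $(v_0,f)$ to $(v_j,f')$ is a word $(v_0,\dots,v_j)$ with $1\le j\le3$ such that $f'(\sigma)-f(\sigma)\ge1$ for every $\sigma$ containing it. A *trail* is a sequence of nodes joined by moves which, glued at their common ends, form a word. In particular, no letter is repeated. A single node is a trail without moves.

Evaluate the functions of a trail on the glued word. The first value is at least $-h$, the last is at most $h$, and every move adds at least 1. A trail therefore has at most $2h$ moves, and its word has at most $6h+1\le7h$ letters.

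Now delete the nodes one by one. In each step, choose a trail with the largest number of moves among those whose nodes are all still present. Add the set of letters of its word to $\mathcal U$, and delete its last node. The resulting family has the required size.

Given $\psi$, choose $f_v\in F_v$ with $\|f_v-\psi_v\|_\infty<1$ for every $v\in T$. This is possible because $F_v$ is maximal. Let $(o,f_o)$ be the first of the nodes $(v,f_v)$, $v\in T$, to be deleted. Let $U$ be the set recorded in that step, so that $o\in U$.

Suppose that a word $(o,v_1,\dots,v_j)$ as in the statement had gain at least 3. It would be a move from $(o,f_o)$ to $(v_j,f_{v_j})$, and the latter node was still present. As $v_1,\dots,v_j\notin U$, this move would extend the chosen trail, a contradiction. □

A random set meets all members of $\mathcal U$ in few letters. This gives a statement that holds for all potentials simultaneously.

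**Proposition 4.** *There is a set $Z$ of $22g^2$ letters such that the following holds for every $T\subseteq Z$ and every potential $\psi$ on $T$ of height at most $h$.*

*(a) If all two-letter words in $T$ have gain at least 3, then $|T|<g$.*

*(b) If all two-letter words in $T$ have gain at least $-1$, there is a set $X\subseteq T$ with $|X|<g$ such that all three-letter words in $T\setminus X$ have gain less than 4.*

*Proof.* Choose $Z$ uniformly among the sets of size $22g^2$. For $U\in\mathcal U$,

$$\Pr[|Z\cap U|\ge g]\le\binom{22g^2}{g}\Big(\frac{7h}{N}\Big)^g\le\Big(\frac{154e}{1000}\Big)^g<2^{-g}.$$

We can therefore fix $Z$ with $|Z\cap U|<g$ for all $U\in\mathcal U$.

We may assume that $T$ is nonempty. Take $U$ and $o$ from Proposition 3. In case (a), any $v\in T\setminus U$ would satisfy $G_\psi(o,v)\ge3$. Hence $T\subseteq Z\cap U$.

In case (b), let $X=T\cap U$. For distinct $u,w,v\in T\setminus X$ we have
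$$3>G_\psi(o,u,w,v)\ge-1+G_\psi(u,w,v).\qquad\square$$

### 4.3 A set without a good certificate

By Proposition 4(a), a certificate of large value on a subset of $Z$ must concentrate that value on few letters. We remove its heaviest letter and repeat. Proposition 4(b) then allows us to show that each new certificate is nearly independent of the earlier ones. This cannot continue for $g$ rounds in dimension $d$.

**Proposition 5.** *There is a nonempty set $T$ of at most $22g^2$ letters on which every certificate has value at most*

$$\gamma=\frac{400g^2}{h}=\frac{4\cdot10^5g^3}{N}.$$

*Proof.* Suppose that every nonempty $T\subseteq Z$ has a certificate $(\lambda,\psi)$ of value greater than $\gamma$.

*Normalization.* Consider one such certificate. Let $\Lambda=\max_{v\in T}\lambda_v$, and let $L>\gamma$ be the sum of the positive entries of $\lambda$. Apply Proposition 4(a) to the potential $(h/3)\psi$ on $\{v\in T:\lambda_v\ge9/h\}$. By (7), this set has fewer than $g$ letters. Hence

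$$L\le g\Lambda+22g^2\cdot\frac9h\le g\Lambda+\frac L2 .$$

It follows that $L\le2g\Lambda$ and $\Lambda\ge\gamma/(2g)$. Since $\lambda(T)>0$, the absolute values of the negative entries also sum to at most $2g\Lambda$.

Multiply $\lambda$ and $\psi$ by $10/\Lambda$. The resulting *normalized pair* still satisfies (7), and it has three further properties:

- the largest entry of $\lambda$ is 10;
- the absolute values of the negative entries sum to at most $20g$;
- the potential has height at most $30/\Lambda\le60g/\gamma\le h/g$.

*Removing letters.* Let $T_1=Z$. For $a=1,\dots,g$, take a normalized pair $(\lambda^a,\psi^a)$ on $T_a$ and a letter $w_a\in T_a$ with $\lambda^a_{w_a}=10$. For $v\in T_a$, define the *debt*

$$\delta^a_v=\sum_{b\le a}\max\{0,-\lambda^b_v\}.$$

Obtain $T'_a$ from $T_a$ by removing $w_a$ and all letters with $\delta^a_v>1$. On $T'_a$, the potential $\psi^1+\dots+\psi^a$ has height at most $h$. By (7), it gives every two-letter word a gain of at least $-1$. Let $X_a$ be the set provided by Proposition 4(b), and put $T_{a+1}=T'_a\setminus X_a$.

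Over all rounds, at most $20g^2$ letters are removed because of their debt. At most $g^2$ letters are removed as some $w_a$ or as members of some $X_a$. At least $g^2$ letters thus remain throughout, and the construction is well defined. Fix distinct $u,v\in T_{g+1}$. They differ from every $w_a$.

*A nearly triangular matrix.* Let $\sigma_1=(u,w_1,v)$. For $a\ge2$, the letters $u,w_a,v$ lie in $T_a=T'_{a-1}\setminus X_{a-1}$. Hence there is a word $\sigma_a$ containing $(u,w_a,v)$ such that

$$\sum_{b<a}\big(\psi^b_v(\sigma_a)-\psi^b_u(\sigma_a)\big)<4. \tag{8}$$

Define the $g\times g$ matrix $W$ by $W_{ba}=\psi^b_v(\sigma_a)-\psi^b_u(\sigma_a)$. For $b\le a$, the letters $u,w_a,v$ lie in $T_b$, so (7) gives
$$W_{ba}\ge\lambda^b_{w_a}+\lambda^b_v.$$
In particular, $W_{aa}\ge10-\delta^a_v\ge9$. For $a\ge2$, the negative parts of $W_{1a},\dots,W_{a-1,a}$ sum to at most $\delta^{a-1}_{w_a}+\delta^{a-1}_v\le2$. Together with (8), this shows that for every $a$,

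$$W_{aa}\ge9\qquad\text{and}\qquad\sum_{b<a}|W_{ba}|<8. \tag{9}$$

*Packing.* For $I\subseteq\{1,\dots,g\}$, let $W_I\in\mathbb R^g$ be the sum of the rows indexed by $I$. If $I\ne J$, let $a$ be the largest index that belongs to exactly one of them. By (9), the vectors $W_I$ and $W_J$ differ by at least 1 in coordinate $a$.

Every $W_I$ has supremum norm at most $2hN$, because each $\psi^b$ has height at most $h/g$. Every $W_I$ also lies in the image of $\Phi_u\times\Phi_v$ under the linear map
$$(f,f')\mapsto\big(f'(\sigma_a)-f(\sigma_a)\big)_{a=1}^g .$$
This image has dimension at most $2d$. The packing bound gives

$$2^g\le(4hN+1)^{2d}\le N^{4d},$$

which contradicts $g\ge5d\log N$. □

### 4.4 The lower bound

We now use unshattered sets of customers as letters. This gives our main result.

**Proposition 6.** *Consider a design with $r$ resources. Suppose that there are $\lfloor n/k\rfloor$ pairwise disjoint sets of $k$ customers, none of which is shattered. Then*

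$$\rho\ \ge\ 10^{-8}\,\frac{n}{k^4(r+1)^3\log^3n}.$$

*In particular, this inequality holds for every design with $k=\kappa+1$.*

*Proof.* Let $N=\lfloor n/k\rfloor$. If $N<2$, the claim follows from $\rho\ge1$. Otherwise, let $d=k(r+1)$ and $g=\lceil5d\log N\rceil$. Since $g\le6k(r+1)\log n$ and $N\ge n/(2k)$, it suffices to prove

$$\rho\ge\frac{2N}{4\cdot10^5g^3}. \tag{10}$$

This also follows from $\rho\ge1$ if $N<1000g^2$, so we assume that $N\ge1000g^2$.

Call the given sets *blocks*, and fix a forcing order for each. The blocks are our letters. A word $\sigma$ defines a route $R_\sigma$, which visits the blocks of $\sigma$ one after another, each in its forcing order. Every block $B$ in $\sigma$ contains a junction of $R_\sigma$. Let $j(B,\sigma)$ be the first one.

For $w\in B$, consider the function of $\sigma$ that equals $(1,y^w_{R_\sigma})\in\mathbb R^{r+1}$ if $j(B,\sigma)=w$, and zero otherwise. Let $\Phi_B$ be spanned by the coordinates of these $k$ functions. It has dimension at most $d$, and it depends only on the design and the fixed decompositions.

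Take the set $T$ of blocks from Proposition 5, and let $S$ be their union. Take the multipliers of Proposition 1 for $S$. For $B\in T$ and $j=j(B,\sigma)$, define

$$\psi_B(\sigma)=\phi_j(R_\sigma)+\lambda(B_{>j}),$$

where $B_{>j}$ is the set of customers after $j$ in the order of $B$. Then $\psi_B\in\Phi_B$. We show that $\psi$ and the numbers $\lambda(B)$, $B\in T$, form a certificate on $T$.

First, let $B,B'\in T$ be consecutive in $\sigma$, with junctions $j=j(B,\sigma)$ and $j'=j(B',\sigma)$. The path $R_\sigma[j,j']$ lies in $S$ and has cost 0. Proposition 1(c) gives

$$\lambda(B_{>j})+\lambda(B')-\lambda(B'_{>j'})\le\phi_{j'}(R_\sigma)-\phi_j(R_\sigma).$$

This says that $\psi_{B'}(\sigma)-\psi_B(\sigma)\ge\lambda(B')$, which is (7).

Second, let $B\in T$ be the $i$-th of the $\ell$ blocks of $\sigma$, and let $j=j(B,\sigma)$. Arcs within a block cost 0, because $S$ is a union of blocks. Hence $R_\sigma[s,j]$ costs at most $i$, and $R_\sigma[j,t]$ costs at most $\ell+1-i$. Let $X$ be the set of customers in the first $i$ blocks of $\sigma$, and $Y$ the set of customers in the remaining blocks. Proposition 1(c), applied to these two subpaths, gives

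$$\lambda(X)-i\le\psi_B(\sigma)\le(\ell+1-i)-\lambda(Y).$$

By Proposition 1(b), $\psi_B$ has height at most 3.

The certificate has value $\lambda(S)$. Propositions 1(a) and 5 now give $z(c^S)\le4\cdot10^5g^3/N$. As $z_{SP}(c^S)=2$, we obtain (10). □

We make three remarks on the scope of Propositions 2 and 6.

Firstly, the ordering constraints (10) of [4] affect only the constants. They read $z_u+(n+1)x_{uv}\le z_v+n$, where $x_{uv}$ is the flow on arc $(u,v)$ and the $z_u$ are additional non-negative variables. Mix a solution of (2)–(4) with the solution that serves every customer separately, giving the latter weight $1/(n+1)$. Then $x_{uv}\le n/(n+1)$ for all customers $u,v$. The ordering constraints hold with $z_s=0$, $z_t=2$ and $z_v=1$ for $v\in V'$. The cost increases by at most $2|S|/(n+1)$. This is at most $24k/n$ in Proposition 2 and at most $44g^2/N$ in Proposition 6.

Secondly, for unit demands and an integer capacity $2\le Q\le n$, the lower bounds on $\rho$ in terms of $\kappa$ hold with $Q$ in place of $n$. To see this, restrict the design to $Q$ customers, place the others at the depot, and serve those separately.

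Thirdly, zero distances are inessential. The total arc flow is at most $2n$, so adding $\eta>0$ to every arc cost changes the LP values by at most $2n\eta$.

## 5 Complexity of the pricing problem

We have shown that a strong design with few resources shatters large sets. Next, we show that this makes its pricing problem difficult.

Consider a sequence of designs, one for every $n$, with $r(n)$ resources and ratio $\rho(n)$. It has *polynomial-time pricing* if an algorithm computes the infimum of (5) over $\overline{\mathbb P}$ for any rational metric and multipliers. The running time must be polynomial in $n$ and in the encoding length of the costs and the nonzero multipliers.

**Proposition 7.** *Let $H$ be a graph with vertex set $T\subseteq V'$. Put $c_{uv}=1$ for the edges of $H$, $c_{uv}=2$ for all other pairs of customers, and $c_{sv}=c_{vt}=1$. Put $\lambda_v=2$, $\mu_v=1$ and $\pi_v=0$ for all $v\in V'$. If the minimum reduced cost is at most $1-|T|$, then $H$ has a Hamiltonian path. If $T$ is shattered, the converse also holds.*

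*Proof.* The costs are metric. Assign the term $-\lambda_v$ in (5) to the arc entering $v$. An arc between two customers then contributes $-1$ if it is an edge of $H$, and 0 otherwise.

The start of a partial path contributes $-1$, either through an arc leaving $s$ or through $\mu$. Its end contributes $+1$, either through an arc entering $t$ or through $\mu$. The reduced cost is therefore minus the number of edges of $H$ on the partial path.

Since partial paths are elementary, this number is at most $|T|-1$. Equality holds exactly if the partial path contains a Hamiltonian path of $H$. If $T$ is shattered, every Hamiltonian path of $H$ is contained in some member. □

We use the following consequence of the exponential time hypothesis (ETH), which follows from the sparsification lemma of [8] and the standard linear-size reductions. There is a $\delta>0$ such that the Hamiltonian path problem on $\nu$ vertices cannot be decided in time $O(2^{\delta\nu})$. The non-uniform ETH gives the same statement for circuits of size $O(2^{\delta\nu})$.

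**Corollary 1.** *Consider a sequence of designs with polynomial-time pricing.*

*(a) If P $\ne$ NP and $r(n)\le n^{o(1)}$, then $\rho(n)$ is not $O(n^{1-\varepsilon})$ for any $\varepsilon>0$.*

*(b) Under the ETH, $\rho(n)$ is not $o\big(n/((r(n)+1)^3\log^7n)\big)$.*

*(c) Under the non-uniform ETH, if all designs are load designs, then $\rho(n)$ is not $o(n/\log n)$.*

*Proof.* Let $H$ be a graph on $\nu$ vertices. For given $n$, form $\lfloor n/\nu\rfloor$ disjoint blocks of $\nu$ customers. Place $H$ on each block in turn and apply the test of Proposition 7. This takes time polynomial in $n$. If at least one block is shattered, then $H$ has a Hamiltonian path exactly if one of the tests succeeds.

(a) Suppose that $\rho(n)=O(n^{1-\varepsilon})$, where we may assume that $1/\varepsilon$ is an integer. Take $n=\nu^{5/\varepsilon}$. If no block were shattered, Proposition 6 would give $\rho(n)\ge n^{1-4\varepsilon/5-o(1)}$. This is impossible for large $\nu$, so the procedure decides the Hamiltonian path problem in polynomial time.

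(b) Suppose that the statement fails. Fix a rational $\delta>0$ and take $n=2^{\lceil\delta\nu\rceil}$, so that $\nu\le(\log n)/\delta$. If no block were shattered, Proposition 6 would give
$$\rho(n)\ge10^{-8}\,\frac{\delta^4n}{(r(n)+1)^3\log^7n}.$$
This is impossible for large $\nu$. The procedure runs in time $O(2^{C\delta\nu})$, with $C$ independent of $\delta$. As $\delta$ is arbitrary, the ETH fails.

(c) If $\rho(n)=o(n/\log n)$, Proposition 2 implies that $\kappa/\log n\to\infty$. Fix $\delta>0$ and take $n=2^{\lceil\delta\nu\rceil}$. For large $\nu$, some set of $\nu$ customers is shattered. Building this set into the test of Proposition 7 gives circuits of size $O(2^{C\delta\nu})$, again with $C$ independent of $\delta$. □

## 6 Upper bounds

In Section 6.1, we show that Proposition 2 and Corollary 1(c) are tight up to a constant factor. We also show that the restriction on the number of resources in Corollary 1(a) cannot be dropped. In Section 6.2, we compare these results with a path relaxation.

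Both sections use the following standard argument. Let $\xi(S)$ be the total arc flow entering $S$ in an LP solution, and suppose that $\xi(S)\ge\alpha>0$ for all nonempty $S\subseteq V'$. Edmonds [5] proved that, for non-negative costs, a non-negative arc vector with at least one unit entering every such set costs at least as much as a minimum arborescence rooted at $s$. The solution therefore costs at least $\alpha$ times the weight of a minimum spanning tree on the customers and the depot. Doubling and shortcutting that tree gives a route that serves all customers. Hence $z_{SP}(c)$ is at most $2/\alpha$ times the cost of the solution.

### 6.1 Generic partial paths with counters

Let $1\le p,r\le n$. Partition $V'$ into classes $C_1,\dots,C_r$ of size at most $\lceil n/r\rceil$. Resource $j$ is 0 at the source, increases by one on arrival at a customer of $C_j$, and must lie in $[0,|C_j|]$.

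As in [4, Section 5.3], take all partial resource paths that have exactly $p$ arcs, or that end at $t$ and have at most $p$ arcs. For $r=1$, this is the $p$-step load design. The analysis combines the flow argument of Gavish and Graves [7] with color coding [1].

**Proposition 8.** *This design has ratio at most $4n/\max\{p,r\}$. Its pricing problem can be solved in time $2^{O(p)}$ times a polynomial in the input size.*

*Proof.* Consider a solution of (2)–(4) and a nonempty set $S\subseteq V'$. Every customer has inflow and outflow 1, so the flow leaving $S$ also equals $\xi(S)$.

For an arc $(u,v)$, let $f^j_{uv}$ be the sum of $x_P$ times the amount of resource $j$ at $u$, over all $P$ that use the arc. By (2) and (4), the net outflow of $f^j$ at a customer is 1 if that customer is in $C_j$, and 0 otherwise. Summing over $S$ gives

$$|S\cap C_j|\le|C_j|\,\xi(S).$$

Taking a class that meets $S$ shows that $\xi(S)\ge r/(2n)$. Summing over all classes shows that $\xi(S)\ge|S|/n$.

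If $|S|\le p$, no member lies entirely within $S$. The members that cover a fixed customer of $S$ have total weight 1, and each of them enters or leaves $S$. Hence $\xi(S)\ge1/2$ in this case. Altogether $\xi(S)\ge\max\{p,r\}/(2n)$ for all $S$, which gives the ratio.

For pricing, fix the first vertex $u$, the last vertex $v$ and the number of arcs, and put $\pi_t=0$. If $u=s$, the initial resource vector is zero. Otherwise, resource $j$ starts anywhere in $[0,|C_j|-\Delta_j]$, where $\Delta_j$ counts the customers of $C_j$ on the path after $u$. The sign of $\pi_{vj}-\pi_{uj}$ determines which end of this interval is optimal, independently of the path.

In either case, the reduced cost is a constant plus a sum of arc weights. A minimum-weight elementary path with given ends and a given number of at most $p$ arcs can be found deterministically in time $2^{O(p)}$ times a polynomial, by color coding [1]. □

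For $r=1$ we have $\kappa\le p+1$ and $\rho\le4n/p$, which matches Proposition 2. Taking $p=\lceil\log n\rceil$ gives polynomial-time pricing and ratio $O(n/\log n)$, which matches Corollary 1(c). Taking $p=1$ and $r=n$ gives a constant ratio with polynomial-time pricing, as in the multi-commodity flow formulation [12].

### 6.2 A path relaxation

It is observed in [4] that path relaxations and partial path relaxations trade bound quality for pricing effort in a similar way. In the worst case, however, they behave very differently.

Call a sequence of customers *ranked* if between any two visits to the same customer it visits a customer with a higher number. Consider the set partitioning LP over all $s,t$-walks whose customer sequence is ranked and has at most $n$ entries. The coefficients count the visits. This is the $ng$-route relaxation [2] with neighborhoods $\{v,\dots,n\}$, which do not depend on the costs.

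The bound below is an instance of the hub argument of You [13, Theorems 3 and 4]. The pricing algorithm is the Floyd–Warshall recursion [6].

**Proposition 9.** *For metric costs, the value of this path relaxation is at least $z_{SP}(c)/2$. Its pricing problem can be solved with $O(n^5)$ arithmetic operations.*

*Proof.* During each stay in a set $S$, a ranked walk visits the highest-numbered customer of $S$ at most once. That customer is covered once in total. Hence $\xi(S)\ge1$, which gives the bound.

Let $D_i(u,v,\ell)$ be the least reduced cost of a $u,v$-walk whose interior is a ranked sequence of $\ell$ customers from $\{1,\dots,i\}$. The values $D_0(u,v,0)$ are the reduced arc costs, and all other values of $D_0$ are infinite.

Such an interior contains $i$ at most once. If it contains $i$, the parts before and after $i$ are ranked sequences on $\{1,\dots,i-1\}$. Conversely, joining two such sequences through $i$ gives a ranked sequence. Therefore

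$$D_i(u,v,\ell)=\min\Big\{D_{i-1}(u,v,\ell),\ \min_{\ell_1+\ell_2=\ell-1}\big(D_{i-1}(u,i,\ell_1)+D_{i-1}(i,v,\ell_2)\big)\Big\}.$$

The minimum reduced cost is $\min_{1\le\ell\le n}D_n(s,t,\ell)$. There are $O(n^4)$ entries, each requiring $O(n)$ operations. □

## 7 Conclusions

For metric vehicle routing with unit demands and capacity $n$, tailoring the partial paths and adding a few artificial resources does little for the worst-case bound, as long as the design is independent of the costs and pricing stays polynomial. With load only, generic partial paths of logarithmic length are optimal up to a constant factor under the non-uniform ETH. With polylogarithmically many arbitrary resources, they are optimal up to a polylogarithmic factor under the ETH. A path relaxation with polynomial-time pricing achieves a factor two on the same instances.

These are asymptotic statements with large constants, and they do not predict the behavior on benchmark instances. They also do not apply once all subtour elimination cuts are added, since the argument at the start of Section 6 then gives a ratio of at most two. They do show that a constant ratio with polynomial-time pricing requires, under the ETH, such additional constraints, a design that uses the costs, or many resources.

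We have not determined the exact number of resources needed for a constant ratio. Under the ETH, Corollary 1(b) shows that $\Omega(n^{1/3}/\log^{7/3}n)$ resources are necessary for infinitely many $n$, while Proposition 8 shows that $n$ suffice. Closing this gap remains open.
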